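# Short Plans That Structural Termination Cannot Certify with MSO Features, or with Small Circuits Unless NP ⊆ P/poly

Claude

*Autonomous unpublished manuscript*

## Abstract

Structurally terminating policies with choose rules find only plans of polynomial length. Drexler, Ståhlberg, Fritzsche, and Bonet, who proved this, ask whether every class with such plans has such a policy. We show that the answer is no, in a constructed domain with one action schema. With features definable in monadic second-order logic (MSO), which include theirs, no such policy exists even for ordered tasks whose state space is a single path of linear length. With features computed by polynomial-size circuits, the answer is yes if and only if NP ⊆ P/poly, and then choose rules are unnecessary. Both results persist under nonrecursive modules with arguments and declared effects. They also persist when $n^{1-\varepsilon}$ rule applications on a task with $n$ objects are exempt from the termination test, whereas $n$ exemptions suffice for our classes. The proofs show that the features which certify termination can be decoded into information that the task keeps hidden.

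**Keywords:** Generalized Planning, Indexical Policies, Structural Termination, Lower Bounds

## 1 Introduction

A general policy is meant to work on tasks far larger than those it was learned from. Structural termination is a guarantee that carries over to all of them. It is checked once, on the rules alone, and it excludes infinite executions [9, 17]. Recent learners reject every policy that fails this check [9, 11], so the check determines what they can learn.

Drexler, Ståhlberg, Fritzsche, and Bonet [11] add *choose rules*, which let a policy backtrack. They prove that the executions of a structurally terminating policy have polynomial length, so that any class it solves has short plans and lies in NP. They leave the converse open: does every class with plans of polynomial length have a structurally terminating policy? A positive answer would mean that the check costs nothing beyond the length bound. It is also plausible, since choose rules can guess every action of a short plan.

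We refute the converse. The counterexample consists of tasks with $n$ linearly ordered objects whose reachable states form one path of fewer than $n$ actions. The rule "apply the only applicable action" solves them all. Yet for every structurally terminating policy in the language of [11], there is such a task on which no sequence of choices reaches the goal (Theorem 5). This result is unconditional, and it holds for all MSO features.

One may hope that stronger features, such as programs or neural networks, close the gap. Our main result is that the converse holds for features computed by polynomial-size circuits if and only if NP ⊆ P/poly (Theorem 6). This inclusion would collapse the polynomial hierarchy [12], and it would also give every class with short plans a policy without choose rules. For circuit features, then, policies with search are complete exactly when policies without search are. For polynomial-time features, the converse implies NP = RP and P = UP (Theorem 7).

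The next step proposed in [11] is to add modules and calls. Theorems 5 and 6 cover nonrecursive modules, even when calls pass relations as arguments and declare effects that need to hold only on return. A counter in the controller does remove the obstacle, but it must do nearly all the work: on our classes, $n$ ticks suffice and $n^{1-\varepsilon}$ do not, under the same assumptions (Corollary 8).

The proofs share one idea. A task forces the agent through a number of rooms in an order that encodes a secret string, and each room is again a task of this kind. If the nesting is deep enough, a terminating policy must traverse some set of sibling rooms with one feature decreasing throughout. The values of that feature reveal the order, and hence the secret. Choose rules can guess the way, but the features that certify progress must be computed without guessing.

## 2 Related Work

**Limits of general policies.** Earlier negative results rest on long plans, on the hardness of planning without search [11, 18], or on states that a feature language cannot distinguish [10, 18]. The first two arguments do not apply to short plans and policies with choose rules, and the third does not apply to circuit features. On the positive side, Bonet and Geffner [6] observe that one rule suffices when the goal distance is a feature. This gives the easy direction of Theorem 6.

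**Termination certificates.** The Sieve test is due to Srivastava et al. [17] and was adapted to indexical policies in [5, 9]. Ben-Amram and Lee [4] discuss why size-change terminating programs are unlikely to have efficient ranking functions, and Liberatore [14] gives conditional lower bounds for succinct representations of long plans. Our executions have linear length, and the certificate needs to cover only one successful execution per task.

**Techniques.** Recovering a unique satisfying assignment from partial information about its polynomial encoding follows Sivakumar [16]. Algebraic permutations with short common subsequences appear in [3, 7], and we use a simple variant. The use of solved instances as advice follows Ko [13] and Amir, Beigel, and Gasarch [2]. The unconditional result uses the Feferman–Vaught method [15]. The new ingredients are the nested construction and the extraction of a secret from a termination certificate.

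## 3 Background

We use the terminology of [11] and write $n$ for the number of objects of a task. A class of tasks over one domain *has short plans* if, for some polynomial $q$, each of its solvable tasks has a plan with at most $q(n)$ actions.

### 3.1 Policies and Structural Termination

An indexical policy has finitely many modes, registers, features, and rules. A register is empty or holds an object or a pair of objects. Features are Boolean or take values in $\mathbb N\cup\{\infty\}$.

A transition rule $m\,\|\,C\mapsto E\,\|\,m'$ applies in mode $m$ under the condition $C$. It executes an action that changes the features as the effect $E$ prescribes, and it enters mode $m'$. For a numerical feature $f$, the effects $f{\downarrow}$, $f{\uparrow}$, and $f?$ mean a strict decrease, a strict increase, and any change. Unmentioned features stay fixed. A do rule also restricts the action and its arguments. Load and choose rules write a candidate into a register, and they carry the effect $f?$ for every feature $f$ that depends on that register. A policy *solves* a task if the candidates of the choose rules can be selected so that the goal is reached however the other alternatives are resolved.

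The *policy graph* has a vertex for each mode and qualitative valuation, which records the Boolean features and which numerical features are zero. Its edges are labeled with rules, and every rule application follows an edge with that label [9]. Sieve repeatedly deletes an edge from a strongly connected component. It may do so if the edge has the effect $f{\downarrow}$ and no edge of the component has $f{\uparrow}$ or $f?$, or symmetrically for $f{\uparrow}$. It may also delete an edge that flips a Boolean feature which no rule of the component can flip back. The policy is *structurally terminating* if the graph becomes acyclic.

We need one consequence, which is implicit in the proof of the depth bound in [11]. All proofs are in the appendix.

**Lemma 1.** *If Sieve accepts a graph, then for every nonempty closed walk in it there is a numerical feature $f$ such that some edge of the walk has the effect $f{\downarrow}$ and none has $f{\uparrow}$ or $f?$, or the same holds with $\downarrow$ and $\uparrow$ exchanged.*

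### 3.2 Modules

A *module* is an indexical policy, with its own registers, whose features may also refer to arguments [5]. A call rule evaluates some relations, such as concepts and roles, and pushes a *frame* for the callee onto a stack, with these relations as its fixed arguments. When the callee has no applicable rule, its frame is popped, and the caller resumes with its registers unchanged.

We also allow a call rule to declare an effect. Execution then continues only if the caller's features have changed accordingly between call and return. They may change freely in between. A call without a declared effect has the effect $f?$ for every feature.

A *modular policy* is a finite set of modules with a main module and an acyclic call graph. We call it *structurally terminating* if Sieve accepts each module, with call rules treated as transition rules. The policies of [11] are those without calls.

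A *run* is a sequence of configurations, each a planning state with a stack, in which every move is a call, a return, or an application of another rule. A policy *succeeds* on a task if at least one run reaches the goal. It *covers* a class if it succeeds on every solvable task of the class. Solving implies covering, and our lower bounds exclude even covering.

### 3.3 Feature Languages

We restrict only the numerical features and the arguments of calls. The lower bounds hold for arbitrary Boolean features and arbitrary candidates of load and choose rules.

A policy has *MSO features* if its call arguments are MSO-definable and each numerical feature is a function of finitely many quantities of two kinds:

- the cardinality of an MSO-definable relation of any arity;
- the distance between two MSO-definable sets along an MSO-definable binary relation.

The formulas may mention the state, the goal, the registers, and the arguments. Description logic with transitive closure [8] and relational algebra translate into MSO, so this includes the whole language of [11], with its queries and arithmetic.

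A policy has *polynomial-time features* if its numerical features and call arguments are computable in polynomial time from the task, the state, the registers, and the arguments. It has *circuit features* if they are computed by circuit families of polynomial size. Values are written in binary and may be exponentially large.

## 4 Mazes and Hidden Orders

### 4.1 The Relay Domain

In the Relay domain, an agent moves between locations while tokens move between cells. The only action schema is $\mathit{step}(l,l',c,c')$. It requires $\mathit{at}(l)$, $\mathit{on}(c)$, and the static atom $\mathit{link}(l,l',c,c')$. It deletes $\mathit{at}(l)$ and $\mathit{on}(c)$ and then adds $\mathit{at}(l')$ and $\mathit{on}(c')$. A link with $c=c'$ thus tests for a token. A task is *ordered* if a further static predicate $<$, which features may use, is a linear order on its objects.

Let $\mathcal Q_{\rm short}$ be the class of solvable ordered tasks in which every action sequence applicable in the initial state has fewer than $n$ actions. Let $\mathcal Q_{\rm path}\subseteq\mathcal Q_{\rm short}$ contain the tasks in which at most one action is applicable in each reachable state.

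Both classes have policies without any Boolean or numerical features. The rule $m\,\|\,\emptyset\mapsto\emptyset\,\|\,m$ solves $\mathcal Q_{\rm path}$. A loop that chooses four objects and applies $\mathit{step}$ to them solves $\mathcal Q_{\rm short}$. On these classes, all runs of the two policies have fewer than $5n$ moves, so depth-first search executes them in polynomial space. They lack only the certificate.

### 4.2 Orders That Encode Strings

Fix a length $\lambda\ge1$ and a prime $p$, and identify $\mathbb F_p$ with $\{0,\dots,p-1\}$. For $y\in\{0,1\}^i$ and $\alpha,\beta\in\mathbb F_p$, define the *key*

$$k_y(\alpha,\beta)=\Big(\beta+\sum_{j=1}^{i}y_j\alpha^j\Big)\bmod p .$$

Let $Z_p=\{1,\dots,\lambda\}\times\mathbb F_p^2$. A string $x\in\{0,1\}^\lambda$ defines a linear order $\prec_x$ on $Z_p$, which compares elements $(i,\alpha,\beta)$ lexicographically by

$$\big(i,\ k_{x_1\cdots x_i}(\alpha,\beta),\ \alpha\big).$$

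Suppose that each $z\in Z_p$ has a set $V_z\subseteq\mathbb Z\cup\{\pm\infty\}$ of possible values. We call $x$ *consistent* with these sets if there are values $v_z\in V_z$ that strictly decrease along $\prec_x$. Different orders have little in common, so small sets leave few consistent strings.

**Lemma 2.** *Let $|V_z|\le\sigma$ for all $z$, where $\sigma\ge1$ and $p\ge4\lambda\sigma$. Then a list of fewer than $2\sigma$ strings that contains every consistent string can be computed in polynomial time from the sets $V_z$.*

### 4.3 Mazes

Every *maze* $u$ has two distinct locations $\mathrm{in}(u)$ and $\mathrm{out}(u)$. A maze of height $0$ has, besides these, one cell $c$ with a token and the link $(\mathrm{in}(u),\mathrm{out}(u),c,c)$.

A maze $u$ of height $h\ge1$ has a *secret* $x_u\in\{0,1\}^\lambda$ and one child for each $z\in Z_{p_h}$, for a prime $p_h$ fixed below. The children are disjoint mazes of height $h-1$, and we identify them with their indices. The *sources* of $u$ are $\mathrm{in}(u)$ and all $\mathrm{out}(z)$. Its *targets* are all $\mathrm{in}(z)$ and $\mathrm{out}(u)$. If $z_1\prec_x\dots\prec_x z_b$ lists the children, the map $\mathrm{next}_x$ sends

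$$\mathrm{in}(u)\mapsto\mathrm{in}(z_1),\qquad \mathrm{out}(z_j)\mapsto\mathrm{in}(z_{j+1}),\qquad \mathrm{out}(z_b)\mapsto\mathrm{out}(u).$$

For each source $o$, the maze $u$ has a *router* with private locations, cells, and tokens. The links of the router use only its own cells. They lead from $o$ or a private location to a private location or a target, and they form no cycle of locations. We require:

> **(R)** Starting at $o$ with the tokens in their initial cells, exactly one sequence of states leads through the router to a target. It ends at $\mathrm{next}_{x_u}(o)$ with the tokens back in their initial cells.

Section 6 gives two kinds of routers, each with a number of objects polynomial in $\lambda$ and $p_h$. Put $\sigma_0=3$ and let $p_h$ be the least prime that is at least $4\lambda\sigma_{h-1}$. A fixed polynomial in $\lambda$ and $\sigma_{h-1}$ then gives a bound $\sigma_h\ge\sigma_{h-1}$ on the number of objects at height $h$. For every constant height, mazes therefore have size polynomial in $\lambda$.

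The *task* of a maze $u$ asks the agent to get from $\mathrm{in}(u)$ to $\mathrm{out}(u)$, and it carries some linear order on the objects. By (R) and induction on the height, all its plans visit the same sequence of states, which we call the *route*. The route traverses the children of each submaze once, in the order given by the secret. An action sequence that leaves the route gets stuck in the current router. No location is ever visited twice, so the task belongs to $\mathcal Q_{\rm short}$.

## 5 Terminating Policies Reveal a Secret

Fix a modular policy $\Pi$, the task of a maze, and a submaze $u$ of positive height, possibly the whole maze. We identify states with their $\mathit{at}$ and $\mathit{on}$ atoms. For a child $z$ of $u$, let $S_z$ be the set of route states from $\mathrm{in}(z)$ to $\mathrm{out}(z)$. Let $K_u$ be the set of route states in which the agent is not at a private location of one of $u$'s own routers. Then $S_z\subseteq K_u$ and $|K_u|\le n$. If $u$ has height $h$, then $|S_z|\le\sigma_{h-1}$.

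Because routers restore their tokens, *the sets $S_z$ and $K_u$ can be listed without knowing $x_u$*. The secret affects only the order in which the route visits them.

A *context* $\gamma$ for $u$ consists of:

- a possibly empty chain of call rules that starts in the main module, with a state of $K_u$ and a register valuation for each call;
- a numerical feature $f$ of the module in which the chain ends, a valuation $v$ of its registers, and a sign.

Evaluating the calls in turn determines the arguments of the last module. The *view* $g_\gamma(s)$ is the value of $\pm f$ in the state $s$, under $v$ and these arguments. There are at most $n^c$ contexts, where $c$ depends only on $\Pi$. We say that $u$ *leaks* if, for some context $\gamma$, its secret is consistent with the sets $V_z=\{g_\gamma(s):s\in S_z\}$.

**Theorem 3.** *For every structurally terminating modular policy $\Pi$, with arbitrary features, there is a height $H$ with the following property. Whenever $\Pi$ succeeds on the task of a maze of height $H$, some submaze leaks. If $\Pi$ has no calls, the decreasing values can be taken in the route states at the locations $\mathrm{in}(z)$.*

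The height depends only on the number of modules and the size of their graphs. By Lemma 2, a leaking secret lies in a list of polynomial length that is obtained by evaluating features. It remains to hide the secrets from the features.

## 6 Incompleteness

### 6.1 MSO Features

Fix two distinct words $w,w'\in\{0,1\}^\ell$. A *comparator* has locations $a_0,\dots,a_\ell$ and $b_1,\dots,b_\ell$, joined by labeled arcs:

- $a_{i-1}\to a_i$ has the label $w_i$;
- $a_{i-1}\to b_i$ has the label $1-w_i$;
- $b_{i-1}\to b_i$, for $i\ge2$, has both labels.

It also has a *ring* of cells $c_1,\dots,c_\ell$, where $c_{\ell+1}=c_1$, with one token on $c_1$. The ring carries a word $\omega\in\{0,1\}^\ell$, in the sense that $\mathit{link}(l,l',c_j,c_{j+1})$ holds iff the comparator has an arc $l\to l'$ with label $\omega_j$. From $a_0$, the next $\ell$ actions are forced. They return the token to $c_1$, and they take the agent to $a_\ell$ if $\omega=w$ and to $b_\ell$ otherwise.

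A *word router* for the source $o$ has one comparator for each target $t$, with $a_\ell=t$. The comparators are chained in a fixed order: the first starts at $o$, and each further one starts at the location $b_\ell$ of its predecessor. The ring for $\mathrm{next}_{x_u}(o)$ carries $w$, and all other rings carry $w'$. This satisfies (R), and the resulting tasks belong to $\mathcal Q_{\rm path}$. We fix the order $<$ independently of the secrets, so that every ring is an interval $c_1<\dots<c_\ell$.

A *ring task* is a task of this form with arbitrary words of length $\ell$ on its rings. A *measurement* is a cardinality or a distance as in Section 3.3, evaluated in the initial state, whose formulas may take objects as parameters.

**Lemma 4.** *For every finite set of measurements, there are distinct words $w,w'$ of equal length such that, in every ring task, replacing $w$ by $w'$ on one ring preserves each of the measurements for all parameters outside that ring.*

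With such words, a view learns only a constant number of bits about a secret, namely the words on the rings that its registers point to. Random secrets therefore do not leak, and Theorem 3 gives the answer to the question of [11].

**Theorem 5.** *No structurally terminating modular policy with MSO features covers $\mathcal Q_{\rm path}$.*

### 6.2 Circuit and Polynomial-Time Features

A polynomial-time feature can follow a single path to its end, so stronger features call for other routers. Give each submaze $u$ of positive height a 3-CNF formula $\varphi_u$ over $\lambda$ variables with exactly one model, and let this model be the secret $x_u$.

For a source $o$ and a target $t$, the condition "$x$ satisfies $\varphi_u$ and $\mathrm{next}_x(o)=t$" has a circuit that can be built in time polynomial in $\lambda$ and $p_h$. Adding a variable for each gate turns it into a CNF formula $\psi_{o,t}$ with the same number of models. This number is one if $t=\mathrm{next}_{x_u}(o)$ and zero otherwise.

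The *formula router* for $o$ has a separate chain of locations from $o$ to each target $t$. The chain has cells $c_\xi,c_\xi^0,c_\xi^1$ for each variable $\xi$ of $\psi_{o,t}$, with a token on $c_\xi$. Its moves come in three phases:

1. For each variable $\xi$, one move takes the token from $c_\xi$ to $c_\xi^0$ or to $c_\xi^1$.
2. For each clause, one move tests for a token on a cell that satisfies the clause, with one link per literal.
3. For each variable $\xi$, one move returns the token to $c_\xi$.

The state sequences that reach $t$ correspond one to one to the models of $\psi_{o,t}$, so (R) holds. We order the objects as they are generated. For constant height, the task can be written down in polynomial time from the formulas alone, without their models. A leak thus solves a satisfiability problem.

**Theorem 6.** *The following are equivalent.*

1. *NP ⊆ P/poly.*
2. *Every class with short plans is solved by a structurally terminating policy with circuit features and without choose rules or calls.*
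3. *Some structurally terminating modular policy with circuit features covers $\mathcal Q_{\rm short}$.*

The converse asked for in [11], read for circuit features, lies between statements 2 and 3. It is therefore equivalent to both. For policies without calls, the argument needs no advice.

**Theorem 7.** *If a structurally terminating policy with polynomial-time features and without calls covers $\mathcal Q_{\rm short}$, then NP = RP and P = UP.*

### 6.3 Counters and Recursion

The obvious repair is to let the controller count. To measure how much counting is needed, allow a policy to mark some rules as *exempt*, and require only that Sieve accept after their edges are deleted. The policy covers a class *with budget* $B(n)$ if every solvable task has a successful run with at most $B(n)$ applications of exempt rules. A counter that is kept in registers and advanced by exempt load rules is one example.

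The two policies of Section 4.1 have budget $n$ once their action rule is exempt. Features improve on this by less than any power of $n$.

**Corollary 8.** *For every fixed $0<\varepsilon<1$, Theorem 5, the implication from 3 to 1 in Theorem 6, and Theorem 7 remain true for policies with exempt rules and budget $n^{1-\varepsilon}$.*

Recursion also supplies a counter. Consider a module with a concept argument $X$ that chooses and applies an action, loads an element of $X$, and calls itself on the remaining elements. Its policy graph is acyclic. Called on the set of all objects, it has runs of length $O(n)$ and covers $\mathcal Q_{\rm short}$. The assumption of an acyclic call graph therefore cannot be dropped.

## 7 Conclusions

We asked whether short plans guarantee a structurally terminating policy. They do not for MSO features, and they do for circuit features only if NP ⊆ P/poly. The test requires progress to be visible in the planning state, and a task can make progress as hard to see as a satisfying assignment is to find. A complete language needs a source of progress outside the state, such as a counter or a shrinking argument.

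The results have limits. The Relay domain is constructed, and we make no claim about any particular benchmark domain. The termination test for modules is our own extension of the one in [9]. For polynomial-time features and no calls, a gap remains between the sufficient condition P = NP and the necessary conditions of Theorem 7. It would be interesting to know whether Sokoban on grids, restricted to levels with short solutions, can hide its progress in the same way.

## A Proofs for Sections 3 and 4

**Proof of Lemma 1.** Sieve makes the graph acyclic, so it deletes an edge of the walk. Just before the first such deletion, the whole walk lies in one strongly connected component. The deletion cannot be due to a Boolean flip, because vertices record the Boolean values and a closed walk undoes every flip. It is therefore due to a numerical feature, and this feature has the stated property. ∎

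**Proof of Lemma 2.** The restriction of $\prec_x$ to the layer $\{i\}\times\mathbb F_p^2$ depends only on the prefix $y=x_1\cdots x_i$, so we write it as $\prec_y$. Say that $y$ *passes* if values $v_z\in V_z$ can be chosen on this layer that strictly decrease along $\prec_y$. We show that fewer than $2\sigma$ strings of each length pass.

Let $y\ne y'$ have length $i$, and take a subset of the layer on which $\prec_y$ and $\prec_{y'}$ agree. Along the common order both keys are nondecreasing, so at most $2p-1$ different pairs of keys occur. Over $\mathbb F_p$, the difference $k_y-k_{y'}$ is a nonconstant polynomial in $\alpha$ of degree at most $\lambda$. A pair of keys therefore leaves at most $\lambda$ values of $\alpha$, and each of them determines $\beta$. The subset thus has fewer than $2\lambda p$ elements.

For each passing $y$, fix a decreasing choice of values, and let $A_y$ be the set of its $p^2$ pairs $(z,v_z)$. All these sets lie in a universe of at most $\sigma p^2$ pairs. On $A_y\cap A_{y'}$, both orders coincide with the order of decreasing value, so $|A_y\cap A_{y'}|<2\lambda p$. If $2\sigma$ strings passed, the union of their sets would have size at least

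$$2\sigma p^2-\binom{2\sigma}{2}\,2\lambda p\;>\;2\sigma p^2-4\sigma^2\lambda p\;\ge\;\sigma p^2,$$

which is impossible.

Whether $y$ passes is decided greedily, by always taking the largest available value below the previous one. Let $L_0$ contain the empty string, and let $L_i$ contain the passing one-bit extensions of the strings in $L_{i-1}$. Each list has fewer than $2\sigma$ members. Every nonempty prefix of a consistent string passes, so $L_\lambda$ is the required list. ∎

## B Proof for Section 5

**Proof of Theorem 3.** Let $\Pi$ have $d$ modules, each with at most $e$ edges in its graph, and put $H=d(e+1)$. Since the call graph is acyclic, the stack has at most $d$ frames. Fix a successful run. Its planning states follow the route.

A *checkpoint* of a frame is a time at which that frame is on top of the stack. Between two consecutive checkpoints, the frame executes one rule, where a call lasts until its return. We call this a *step*. Each step follows an edge of the module's graph and obeys the effect of that edge. Successive steps of a frame form a walk.

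*Ranks.* For a submaze $u$, let $I(u)$ be the time interval from the agent's arrival at $\mathrm{in}(u)$ to its arrival at $\mathrm{out}(u)$. The intervals of the children of $u$ are disjoint, lie in $I(u)$, and occur in the order $\prec_{x_u}$.

Let $F(u)$ be the highest frame that stays on the stack throughout $I(u)$, and let $j(u)\in\{1,\dots,d\}$ be its position from the bottom. This frame has a checkpoint in $I(u)$, since otherwise the frame directly above it would also stay throughout. Let $\mathcal E(u)$ be the set of edges followed by the steps of $F(u)$ that begin and end in $I(u)$. Define

$$\mathrm{rank}(u)=(d-j(u))(e+1)+|\mathcal E(u)|\in\{0,\dots,H-1\}.$$

For a child $z$ of $u$, either $j(z)>j(u)$, or $F(z)=F(u)$ and $\mathcal E(z)\subseteq\mathcal E(u)$. Hence $\mathrm{rank}(z)\le\mathrm{rank}(u)$, with equality only if $F(z)=F(u)$ and $\mathcal E(z)=\mathcal E(u)$.

Start at the whole maze and move to a child of smaller rank for as long as there is one. This stops after at most $H-1$ moves, at a submaze $u$ of positive height. All children of $u$ then have the same frame $F$ and the same edge set $\mathcal E$ as $u$. We show that $u$ leaks.

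*A closed walk.* Let $z_1\prec_{x_u}z_2$ be two children. Both of their intervals contain a checkpoint of $F$, so $F$ makes a step within $I(u)$, and $\mathcal E$ is nonempty. Consider the first step of $F$ within $I(z_1)$. Since $\mathcal E(z_2)=\mathcal E$, a step within $I(z_2)$ follows the same edge. The steps from the former up to, but excluding, the latter form a closed walk. They include all steps within $I(z_1)$ and lie within $I(u)$, so the edge set of this walk is exactly $\mathcal E$.

*Decreasing values.* Lemma 1 gives a feature $f$ and a sign such that no edge of $\mathcal E$ lets $\pm f$ increase and some edge of $\mathcal E$ makes it decrease. So $\pm f$ is nonincreasing over the checkpoints of $F$ in $I(u)$. It strictly decreases within the interval of every child, because every child has the edge set $\mathcal E$. Let $s_z\in S_z$ be the state at the first checkpoint of $F$ in $I(z)$. The values of $\pm f$ at these checkpoints strictly decrease along $\prec_{x_u}$.

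*One context.* No edge of $\mathcal E$ has the effect $f?$, so the registers of $F$ on which $f$ depends have the same contents at all these checkpoints. One valuation $v$ therefore serves for all of them. The arguments of $F$ are fixed, and they were determined by the calls that created $F$ and the frames below it. These calls were made no later than the start of $I(u)$, and hence in states of $K_u$. The calls, together with $f$, $v$, and the sign, form a context $\gamma$ for which $g_\gamma(s_z)$ strictly decreases along $\prec_{x_u}$. Thus $u$ leaks.

Without calls, every time is a checkpoint of the only frame, so $s_z$ is the route state at $\mathrm{in}(z)$. ∎

## C Proofs for Section 6

The *$q$-type* of a tuple in a structure is the set of MSO formulas of quantifier rank at most $q$ that it satisfies. Over a finite relational vocabulary, tuples of a given length have finitely many $q$-types. We use the composition theorem for MSO [15]: in a disjoint union of two structures, with a predicate marking the parts, the $q$-type of a tuple is determined by which entries lie in which part and by the $q$-types of the two subtuples in their own parts.

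**Proof of Lemma 4.** Consider a ring with word $\omega$ in a ring task. Let $B_\omega$ be the structure on its cells with their order and the set $\{c_j:\omega_j=1\}$. Let $A$ be the structure that the initial state and the goal induce on all other objects. Expand $A$ by the two arc relations of the ring's comparator, one per label, and by the set of objects below the ring in $<$. The structure $A$ does not depend on $\omega$.

The task is first-order definable in the disjoint union of $A$ and $B_\omega$. The links on the ring are given by the arcs, the letters, and the cyclic successor. The token of the ring is on its least cell, and the order between the two parts is given by the added set. These definitions are the same for all ring tasks and all $\ell$. The formulas of the measurements thus become MSO formulas over the disjoint union. They have quantifier rank at most $q$ and, besides the parameters, at most $r$ free variables, where $q$ and $r\ge2$ are independent of $\ell$. In what follows, types are $q$-types in $B_\omega$.

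The *profile* of $\omega$ records:

- for each $0\le j\le r$ and each type of $j$-tuples, the number of tuples of that type;
- for each set $T$ of types of pairs and all types $\theta,\theta'$ of elements, the least length of a path from an element of type $\theta$ to one of type $\theta'$ whose consecutive pairs have types in $T$, or $\infty$ if there is none.

A profile has a constant number of entries, each with at most $\ell^r+2$ possible values. For large $\ell$ there are fewer than $2^\ell$ profiles, so two distinct words $w,w'$ of length $\ell$ share one.

Fix $A$ and parameters in $A$. By the composition theorem, whether a tuple satisfies one of our formulas depends only on its entries in $A$, their positions, and the type of the remaining subtuple. The first part of the profile therefore shows that all cardinalities agree for $w$ and $w'$.

For a distance, take a shortest path between the two sets in the task with $w$. Let $T$ contain the types of the pairs of $B_w$ that belong to the binary relation. By the second part of the profile, each maximal segment of the path inside the ring can be replaced by a path in $B_{w'}$ that is no longer, has the same end types, and has all its pair types in $T$. By composition, every consecutive pair of the new path belongs to the relation in the task with $w'$, and its endpoints belong to the two sets. For pairs and endpoints outside the ring, this uses that the empty tuple has the same type in both words. So the distance does not increase, and by symmetry it is unchanged. ∎

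**Proof of Theorem 5.** Let $\Pi$ be a structurally terminating modular policy with MSO features, and let $H$ be the height from Theorem 3.

In a maze with word routers, at most one token is displaced in any route state. Such a state is described by three objects: the agent's location and the initial and current cells of the displaced token. If no token is displaced, we use the location three times. The atoms of the state are first-order definable from the initial state and these objects.

Substitute these definitions, and those of the call arguments, into the feature of a context $\gamma$. This expresses $g_\gamma(s)$ as a function of finitely many measurements. Their parameters are the objects that describe $s$ and the states of $\gamma$, together with at most $\kappa$ objects held in registers, where $\kappa$ depends only on $\Pi$. The formulas depend only on the chain of call rules, the feature, and which registers are empty. So finitely many measurements occur in total, independently of the maze. Take $w,w'$ from Lemma 4 for this set.

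Build a maze of height $H$ with these words, drawing all secrets independently and uniformly from $\{0,1\}^\lambda$. Its objects do not depend on the secrets. Fix a submaze $u$ and all secrets other than $x_u$. This fixes $K_u$, the sets $S_z$, and the set of contexts. The secret $x_u$ affects the task only through the words on the rings of $u$'s own routers.

Fix a context $\gamma$. The objects that describe states of $K_u$ lie outside these rings, and the registers of $\gamma$ point into at most $\kappa$ of them. If two values of $x_u$ put the same words on the rings pointed into, then they give the same sets $V_z$, by Lemma 4 applied to one remaining ring at a time. As $x_u$ varies, the family $(V_z)_z$ thus takes at most $2^\kappa$ forms. By Lemma 2, each form is consistent with fewer than $2\sigma_H$ strings.

There are at most $n$ submazes and $n^c$ contexts for each. The probability that some submaze leaks is therefore at most

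$$n\cdot n^c\cdot 2^\kappa\cdot 2\sigma_H\cdot2^{-\lambda}.$$

Since $n\le\sigma_H=\lambda^{O(1)}$, this is below $1$ for large $\lambda$. Some choice of secrets thus gives a task of $\mathcal Q_{\rm path}$ in which no submaze leaks. By Theorem 3, $\Pi$ does not succeed on it. ∎

The next two proofs use the theorem of Valiant and Vazirani [19]. It gives a randomized polynomial-time reduction from SAT to 3-CNF formulas that preserves unsatisfiability and, with at least inverse-polynomial probability, maps a satisfiable formula to one with exactly one model.

**Proof of Theorem 6.** *From 1 to 2.* Let $q$ bound the plan length of the class, and let $\delta(s)$ be the minimum of $q(n)+1$ and the goal distance of $s$. This feature is computable in polynomial time with an NP oracle, so it has circuits of polynomial size. The policy $m\,\|\,\{\delta>0\}\mapsto\{\delta{\downarrow}\}\,\|\,m$ is structurally terminating. A solvable task starts with $\delta\le q(n)$, every state with $0<\delta\le q(n)$ has a successor with a smaller value, and $\delta=0$ holds exactly in goal states. The policy therefore solves the class.

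*From 2 to 3.* The class $\mathcal Q_{\rm short}$ has short plans, and solving implies covering.

*From 3 to 1.* Let $\Pi$ be such a policy, and let $H$ be the height from Theorem 3. Fix $\lambda$, and let $U$ be the set of 3-CNF formulas over $\lambda$ variables with exactly one model. Viewing formulas as sets of clauses, we have $|U|\le2^{8\lambda^3}$. The tree of submazes of a maze of height $H$ with formula routers depends only on $\lambda$. Let $N=\lambda^{O(1)}$ be its number of submazes of positive height.

For each such submaze $u$, define a procedure $D_u$. It receives all $N$ formulas and the models of those at positions other than $u$. It builds the task, and it uses the given models to list $K_u$ and the sets $S_z$. For every context, it computes the sets $V_z$, runs the algorithm of Lemma 2, and tests each listed string on $\varphi_u$. The procedure has circuits of size polynomial in $\lambda$, and it finds $x_u$ whenever $u$ leaks. By Theorem 3, on every tuple in $U^N$ at least one of the procedures $D_u$ finds its model.

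Let $U'\subseteq U$ be nonempty, and draw the $N$ formulas independently and uniformly from $U'$. Some $D_u$ then finds its model with probability at least $1/N$. By averaging, the formulas at the other positions can be fixed so that this bound still holds over the choice of $\varphi_u$ alone. Hard-wiring these formulas and their models gives a circuit that finds the model for at least a $1/N$ fraction of $U'$.

Start with $U'=U$, remove the solved formulas, and repeat. After $8N\lambda^3$ rounds none is left, because $2^{8\lambda^3}(1-1/N)^{8N\lambda^3}<1$. Running all these circuits and checking their outputs gives a circuit of polynomial size that accepts every formula of $U$ and no unsatisfiable formula. With the Valiant–Vazirani reduction, we obtain randomized circuits of polynomial size for SAT. Repeating them and fixing the random bits [1] shows that NP ⊆ P/poly. ∎

**Proof of Theorem 7.** Given a 3-CNF formula $\varphi$ over $\lambda$ variables, build the task of height $H$ with formula routers and with $\varphi_u=\varphi$ everywhere. A context now consists only of a feature, a register valuation, and a sign. Let $s_z$ be the state with the agent at $\mathrm{in}(z)$ and all tokens in their initial cells. It can be written down without any model.

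For every submaze $u$ of positive height and every context $\gamma$, run the algorithm of Lemma 2 on the sets $V_z=\{g_\gamma(s_z)\}$, and accept if a listed string satisfies $\varphi$. This takes deterministic polynomial time and never accepts an unsatisfiable formula. If $\varphi$ has exactly one model, then the task belongs to $\mathcal Q_{\rm short}$, and the algorithm accepts by the last sentence of Theorem 3. The Valiant–Vazirani reduction gives NP = RP. A version of the Cook–Levin reduction that preserves the number of witnesses gives P = UP. ∎

**Proof of Corollary 8.** Put $R=\sigma_H^{\lceil1/\varepsilon\rceil}$ mazes of height $H$ in series, identifying the exit of each with the entrance of the next. Each submaze has its own secret, and $K_u$ now refers to the route of the whole series. The task lies in $\mathcal Q_{\rm short}$, and in $\mathcal Q_{\rm path}$ if word routers are used. It has $n\le R\sigma_H$ objects, so

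$$n^{1-\varepsilon}\le R^{1-\varepsilon}\sigma_H^{1-\varepsilon}<R .$$

Take a successful run within the budget. Without their last time points, the intervals of the $R$ mazes are disjoint. Hence for one maze $u_0$, no step that begins and ends in $I(u_0)$ uses an exempt rule. Start the descent in the proof of Theorem 3 at $u_0$. The closed walk found there avoids the exempt edges, so Lemma 1 applies, and some submaze leaks.

The size of the task and the number of submazes remain polynomial in $\lambda$. The three preceding lower-bound proofs use nothing else about the shape of the task, so they apply to the series as well. ∎
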